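\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\glo}{\gamma_{\rm lo}}
\newcommand{\ghi}{\gamma_{\rm hi}}
\newcommand{\plo}{p_{\rm lo}}
\newcommand{\pup}{p_{\rm hi}}
\renewcommand{\arraystretch}{1.25}

\title{Square What You Cannot Average:\\ A Short Convergence Proof for Predictive Repositioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive Repositioning for Policy Optimization (PrePO) lengthens an optimizer step using a trend fitted on the current batch. This correlates the step size with the gradient noise, which is the difficulty in its main convergence theorem. We give a short, complete proof of that theorem in which the correlation never has to be estimated. Completing a square in each coordinate removes the trend before any expectation is taken, and the only inner product that remains has mean zero. The proof covers the whole parameter range of the original theorem under a weaker step-size condition. No constant grows, and one error term disappears. When the predicted move is long enough, as in PrePO's main RL configuration, the same inequality also removes the auxiliary sequence and the cost of a changing preconditioner.
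\end{abstract}

\section{Introduction}

Reinforcement learning for language models spends much of its budget on rollouts, so it pays to move far on each batch. PrePO \citep{prepo} takes two trial updates, extrapolates them to depth $K$, moves toward the extrapolated point, and makes one real update there. Its main guarantee, Theorem~3 of that paper, bounds the average squared gradient for an AdamW-type optimizer with biased, clipped stochastic gradients. We call this the \emph{original theorem}.

The original proof expands a step into random matrices acting on the stored momentum and on the fresh gradient. It then applies the descent lemma to an increment containing these terms, a drift, and the change in the preconditioner. The matrices depend on the batch, so the product of matrix and noise does not average to zero and needs its own estimate. The published argument identifies this term and leaves the estimates to the reader. We ask: \textbf{can the full theorem be proved without analysing how the trend depends on the noise?}

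It can. One deterministic inequality, Lemma~\ref{lem:square}, bounds the effect of the predicted move for all admissible trends at once. After that, the proof has no cross terms to estimate, no Young parameters to tune, and no gradient terms to absorb into the left side. Appendix~\ref{app:stochastic} gives every step, starting from the definition of the algorithm.

\section{Related Work}

Momentum methods are often analysed at a shifted point that moves like plain gradient descent. \citet{ghadimi} used this device for the heavy ball, \citet{yang} for stochastic nonconvex problems, and \citet{chen} for Adam-type methods. \citet{defossez} give a different short analysis of Adam and Adagrad. None of these results includes PrePO's predicted move, and the only proof of the original theorem known to us is that of \citet{prepo}. We keep their notation, shifted point, elementary drift bounds, and recursion for the momentum error, and we rederive everything we use.

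\textbf{Descent by completing a square.} Bounding the progress of a step by the squared error of its direction is a known technique; see \citet[Lemma~2]{page}. The closest result to ours is the key lemma of \citet{guo}, which allows arbitrary bounded coordinatewise step sizes. Applied to a whole PrePO step at fixed momentum, it leaves a variance term that survives as the learning rate tends to zero, even with prediction switched off. The original theorem has no such term. Lemma~\ref{lem:square} is a variant of their lemma that squares the predicted move but leaves the noise of the ordinary move linear. This is what recovers the full theorem.

\section{Background: One PrePO Step}
\label{sec:background}

Fix a depth $K\ge2$, a blend $\alpha\in[0,1]$, a momentum $\beta\in[0,1)$, and learning rates $\eta,\eta_c>0$. Step $t$ has a clipped batch gradient $\bar g_t$, a diagonal preconditioner $P_t$, and a diagonal trend $R_t$. With $G_t=\bar g_t(x_t)$ and $S_t=\sum_{q=0}^{K-2}R_t^q$, the recursion in the original theorem is
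\begin{equation}
\begin{aligned}
m^{(0)}&=\beta m_t+(1-\beta)G_t, & \theta_1&=x_t-\eta P_tm^{(0)},\\
m^{(1)}&=\beta m^{(0)}+(1-\beta)\bar g_t(\theta_1),\qquad & \widetilde x_t&=x_t-\alpha\eta P_t\bigl(m^{(0)}+S_tm^{(1)}\bigr),\\
m_{t+1}&=\beta m_t+(1-\beta)\bar g_t(\widetilde x_t), & x_{t+1}&=\widetilde x_t-\eta_cP_tm_{t+1}.
\end{aligned}
\label{eq:prepo}
\end{equation}
The total step size of a coordinate lies between $\glo=\alpha\eta+\eta_c$ and $\ghi=\alpha K\eta+\eta_c$. The number $\varrho=\ghi/\glo-1=\alpha\eta(K-1)/\glo$ measures how much the prediction can add.

\section{Motivation: Bound the Predicted Move, not Each of Its Terms}

In one coordinate, prediction adds $qv$ to the update direction. Here $v$ estimates the true derivative $w$, and $q\in[0,\varrho]$ depends on the batch. For a small enough step, the contribution to the change in the objective is at most a positive multiple of
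\begin{equation}
q(v^2-2wv)=q(v-w)^2-qw^2\le\varrho\,(v-w)^2 .
\label{eq:idea}
\end{equation}
Splitting $v$ into signal, momentum error, bias, and noise on the left would produce four linear terms and a quadratic one, each multiplied by the random $q$. The right side does not contain $q$. All we need to know about $v$ is its mean squared error.

\section{The Argument: Group, Square, then Average}

\textbf{Group.} Lemma~\ref{lem:step} writes Eq.~(\ref{eq:prepo}) as an ordinary momentum step, a bounded drift, and one predicted move $Q_tv_t$. The vector $v_t$ is a convex combination of $m_t$ and $G_t$, so convexity bounds its error.

\textbf{Square.} Lemma~\ref{lem:square} separates the parts of the step by Cauchy--Schwarz and applies Eq.~(\ref{eq:idea}). It holds on every sample path, so $Q_t$ may depend on the batch in any way.

\textbf{Average.} Theorem~\ref{thm:main} applies this inequality at the shifted point and sums. The preconditioner stays frozen inside the descent lemma. Its change is paid for afterwards in one line, because the objective is Lipschitz.

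\section{Convergence and Endpoint Guarantees}

Theorem~\ref{thm:main} and the original theorem both assert Eqs.~(\ref{eq:rate}) and~(\ref{eq:tracking}) under Assumption~\ref{ass:main}. They differ only in the entries of Table~\ref{tab:constants}. Each of our constants is at most the original one. The original step condition implies ours, since it gives
\[
L\pup(\glo+\ghi)\le 2L\pup\ghi^2/\glo\le 1/32 .
\]
The original theorem therefore follows in full.

\begin{table}[ht]
\centering\small
\caption{The two statements side by side. Symbols are defined in Appendix~\ref{app:stochastic}.}
\label{tab:constants}
\begin{tabular}{lll}
\toprule
 & \citet[Theorem~3]{prepo} & Theorem~\ref{thm:main} here\\
\midrule
Step condition & $64L\ghi^2\pup\le\glo$ & $L\pup(\glo+\ghi)\le1$\\
$A_\sigma$ & $8\kappa_P\bigl(L(1+\varrho)\pup\ghi+\varrho(1-\beta^2)\bigr)$ & $4\kappa_P\bigl(L\pup\ghi+\varrho(1-\beta^2)\bigr)$\\
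$A_m$ & $8\varrho\beta^2\kappa_P$ & $4\varrho\beta^2\kappa_P$\\
$A_b$ & $12(1+\varrho)\kappa_P$ & $(8+4\varrho)\kappa_P$\\
$A_c$ & $8L\varrho^2\beta^4\glo\kappa_P\pup$ & $0$\\
$C_P$ & $4\beta c(G_f+2\varepsilon_z)/((1-\beta)\plo)$ & $4\beta cG_f/((1-\beta)\plo)$\\
$C_M$ & $3$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Corollary~\ref{cor:rate} gives the resulting $O(1/\sqrt T)$ rate up to the usual error floor. Proposition~\ref{prop:noshift} gives a still shorter route when $\varrho\ge3/7$. \citet{prepo} also bound the error of the predicted endpoint in their Theorems~1 and~2. Convergence does not depend on those bounds, but Appendix~\ref{app:endpoint} proves them by one telescoping sum in place of a double sum.

\section{Discussion and Conclusion}

The convergence bound uses one fact about PrePO's trend: it multiplies a gradient estimate by bounded nonnegative weights. A completed square turns that fact into a bound before probability enters. As in the original theorem, the preconditioner is fixed within a step, the blend is constant, and there is no weight decay. The separate convergence theorem for Muon uses a different geometry, and we do not revisit it.

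\begin{thebibliography}{9}

\bibitem[Chen et~al.(2019)]{chen}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong.
On the convergence of a class of Adam-type algorithms for non-convex optimization.
\emph{ICLR}, 2019. arXiv:1808.02941.

\bibitem[D\'efossez et~al.(2022)]{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{TMLR}, 2022. arXiv:2003.02395.

\bibitem[Ghadimi et~al.(2015)]{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
\emph{European Control Conference}, 2015.

\bibitem[Guo et~al.(2021)]{guo}
Z.~Guo, Y.~Xu, W.~Yin, R.~Jin, and T.~Yang.
A novel convergence analysis for algorithms of the Adam family.
arXiv:2112.03459, 2021.

\bibitem[Hairer et~al.(1993)]{hairer}
E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner.
\emph{Solving Ordinary Differential Equations I}. Springer, second edition, 1993.

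\bibitem[Li et~al.(2021)]{page}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
\emph{ICML}, 2021. arXiv:2008.10898.

\bibitem[Swapnil et~al.(2026)]{prepo}
I.~N. Swapnil, A.~Saha, T.~Zahra, T.~A. Khan, M.~A. Haque, and S.-N. Lim.
Skip what you can predict: Predictive repositioning for policy optimization for efficient LLM training.
arXiv:2605.06755, 2026.

\bibitem[Yang et~al.(2016)]{yang}
T.~Yang, Q.~Lin, and Z.~Li.
Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization.
arXiv:1604.03257, 2016.

\end{thebibliography}

\appendix

\section{Endpoint Prediction: One Residual per Anchor}
\label{app:endpoint}

Let $\theta_{n+1}=C\theta_n+Az_n$ for $0\le n<K$, where $C$ and $A$ are square matrices. For any square matrix $R$ of the same size, put $e_n=z_{n+1}-Rz_n$ and $M_m=\sum_{q=0}^{m-1}C^{m-1-q}AR^q$. The prediction made from step $j$ is $\widehat\theta^{(j)}=C^{K-j}\theta_j+M_{K-j}z_j$. We compare predictions made from consecutive steps, as in the ``Lady Windermere's fan'' argument for one-step integrators \citep{hairer}.

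\begin{theorem}[Endpoint error]
For $0\le j<K$,
\[
\theta_K-\widehat\theta^{(j)}=\sum_{\ell=j}^{K-2}M_{K-1-\ell}\,e_\ell,
\qquad\text{and hence}\qquad
\|\theta_K-\widehat\theta^{(j)}\|\le\sum_{\ell=j}^{K-2}\|M_{K-1-\ell}\|\,\|e_\ell\|.
\]
\end{theorem}
\begin{proof}
Let $m=K-1-\ell$. Since $M_{m+1}=C^mA+M_mR$,
\[
\widehat\theta^{(\ell+1)}=C^m(C\theta_\ell+Az_\ell)+M_m(Rz_\ell+e_\ell)=\widehat\theta^{(\ell)}+M_me_\ell .
\]
Sum over $\ell$ and use $\widehat\theta^{(K-1)}=\theta_K$.
\end{proof}

PrePO uses $j=1$. If $\|C\|,\|R\|\le1$, then $\|M_m\|\le m\|A\|$, so the error is at most $\frac12(K-1)(K-2)\|A\|\max_\ell\|e_\ell\|$. AdamW with decay $\lambda$ is the case $C=(1-\eta\lambda)I$, $A=-\eta I$, and Muon is the case $C=A=I$.

\section{Stochastic Training: The Complete Proof}
\label{app:stochastic}

\paragraph{Protocol.} The iterates follow Eq.~(\ref{eq:prepo}) from a fixed $x_0$ and $m_0=0$. The $\sigma$-field $\mathcal F_t$ is the history before batch $t$, and $x_t,m_t,P_t$ are $\mathcal F_t$-measurable. Write $g_t=\nabla f(x_t)$. Norms are Euclidean for vectors and spectral for matrices. The hypotheses are those of \citet[Assumption~3]{prepo}.

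\begin{assumption}[Training model]
\label{ass:main}
\leavevmode
\begin{itemize}
\item[(a)] $f\ge f_{\inf}>-\infty$, $\nabla f$ is $L$-Lipschitz, and $\|\nabla f\|\le G_f$.
\item[(b)] $G_t=g_t+b_t+\xi_t$, where $b_t$ is $\mathcal F_t$-measurable, $\|b_t\|\le\bar b$, $\E[\xi_t\mid\mathcal F_t]=0$, and $\E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2$.
\item[(c)] At the points of step $t$, $\|\bar g_t\|\le c$ and $\|\bar g_t(\theta)-\bar g_t(\theta')\|\le L_B\|\theta-\theta'\|+J_t$, with a random $J_t\in[0,\bar J]$.
\item[(d)] The diagonal entries of $P_t$ lie in $[\plo,\pup]$, with $\plo>0$. Those of $R_t$ lie in $[-1,1]$ and may depend on batch $t$.
\end{itemize}
\end{assumption}

The statement uses the quantities
\begin{gather*}
\kappa_P=\pup/\plo,\qquad \kappa=\beta\glo/(1-\beta),\qquad \varepsilon_z=L\kappa\pup c,\qquad a=\eta\pup L_B,\\
U_t=\varrho(1-\beta)(ac+J_t)+\alpha Kac+J_t,\\
\mathcal M_t=\E\|m_t-g_t\|^2,\qquad \mathcal B_t=\E\bigl[\|b_t\|^2+U_t^2\bigr],\qquad \mathcal D_t=\E\|P_{t+1}-P_t\|.
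\end{gather*}
We also abbreviate $\mathcal V_t=\beta^2\mathcal M_t+(1-\beta^2)\sigma^2$ and $\chi=L\pup(\glo+\ghi)=(2+\varrho)L\glo\pup$. An overline with subscript $T$ denotes the average over $0\le t<T$.

\begin{lemma}[An ordinary move plus a predicted move]
\label{lem:step}
Let $Q_t=\alpha\eta S_t/\glo$, $v_t=\beta^2m_t+(1-\beta^2)G_t$, and $\delta_c=\bar g_t(\widetilde x_t)-G_t$. Under Assumption~\ref{ass:main}, $0\preceq Q_t\preceq\varrho I$, and there is a vector $\zeta_t$ with
\begin{equation}
x_{t+1}=x_t-\glo P_t\bigl(m^{(0)}+\zeta_t+Q_tv_t\bigr),\qquad \|\zeta_t\|+\beta\|\delta_c\|\le U_t .
\label{eq:step}
\end{equation}
Also $\|m_t\|\le c$, $\|x_{t+1}-x_t\|\le\ghi\pup c$, $\|\delta_c\|\le\alpha Kac+J_t$, and $\E\|v_t-g_t\|^2\le\mathcal V_t+\mathcal B_t$.
\end{lemma}
\begin{proof}
For $r\in[-1,1]$ we have $0\le1+r+\dots+r^{K-2}\le K-1$, which bounds $Q_t$. Each momentum is a convex combination of $0$ and clipped gradients, so its norm is at most $c$. Hence $\theta_1$, $\widetilde x_t$, and $x_{t+1}$ lie within $\eta\pup c$, $\alpha K\eta\pup c$, and $\ghi\pup c$ of $x_t$, respectively. By (c), $\|\delta_c\|\le\alpha Kac+J_t$, and $\delta_1=\bar g_t(\theta_1)-G_t$ has norm at most $ac+J_t$.

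Substituting $m^{(1)}=v_t+(1-\beta)\delta_1$ and $m_{t+1}=m^{(0)}+(1-\beta)\delta_c$ into Eq.~(\ref{eq:prepo}) gives Eq.~(\ref{eq:step}) with $\zeta_t=(1-\beta)(Q_t\delta_1+\eta_c\delta_c/\glo)$, where the norm bound uses $\eta_c\le\glo$. The last claim follows from convexity of $\|\cdot\|^2$ and $\E\|G_t-g_t\|^2\le\sigma^2+\E\|b_t\|^2$.
\end{proof}

The next lemma carries the proof. It involves no randomness.

\begin{lemma}[Descent for every trend]
\label{lem:square}
Suppose $\nabla f$ is $L$-Lipschitz and $\chi\le1$. Let $P$ and $Q$ be diagonal, with entries $p_i\in[0,\pup]$ and $q_i\in[0,\varrho]$. For any vectors $y,\xi,u,v$, put $w=\nabla f(y)$ and $y^+=y-\glo P(\xi+u+Qv)$. Then
\[
\langle w,Pw\rangle\le\frac{2}{\glo}\bigl[f(y)-f(y^+)\bigr]-2\langle w,P\xi\rangle
+\pup\bigl(\chi\|\xi\|^2+\|u-w\|^2+\varrho\|v-w\|^2\bigr).
\]
\end{lemma}
\begin{proof}
Let $s=\xi+u+Qv$. The descent lemma, $f(y^+)\le f(y)+\langle w,y^+-y\rangle+\frac L2\|y^+-y\|^2$, reads
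\[
\frac2{\glo}\bigl[f(y^+)-f(y)\bigr]\le\sum_ip_i\bigl(L\glo p_is_i^2-2w_is_i\bigr).
\]
Cauchy--Schwarz gives $s_i^2\le(2+q_i)(\xi_i^2+u_i^2+q_iv_i^2)$. Since $L\glo p_i(2+q_i)\le\chi\le1$,
\begin{align*}
L\glo p_is_i^2-2w_is_i
&\le(\chi\xi_i^2-2w_i\xi_i)+(u_i^2-2w_iu_i)+q_i(v_i^2-2w_iv_i)\\
&\le(\chi\xi_i^2-2w_i\xi_i)+(u_i-w_i)^2-w_i^2+\varrho(v_i-w_i)^2 .
\end{align*}
Multiply by $p_i$, sum over $i$, and use $p_i\le\pup$ on the three nonnegative squares.
\end{proof}

\begin{theorem}[Convergence of PrePO]
\label{thm:main}
Let Assumption~\ref{ass:main} hold and $\chi\le1$. With the constants in the right column of Table~\ref{tab:constants}, for every $T\ge1$,
\begin{equation}
\frac1T\sum_{t<T}\E\|g_t\|^2\le\frac{4[f(x_0)-f_{\inf}]}{\plo\glo T}+A_\sigma\sigma^2+A_m\overline{\mathcal M}_T+A_b\bigl(\varepsilon_z^2+\overline{\mathcal B}_T\bigr)+A_cc^2+C_P\overline{\mathcal D}_T,
\label{eq:rate}
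\end{equation}
and
\begin{equation}
\overline{\mathcal M}_T\le C_M\Bigl[\frac{G_f^2}{(1-\beta^2)T}+H^2+\frac{1-\beta}{1+\beta}\sigma^2\Bigr],
\qquad H=\frac{L\ghi\pup c}{1-\beta}+\bar b+\alpha Kac+\bar J .
\label{eq:tracking}
\end{equation}
\end{theorem}
\begin{proof}
\emph{Gradient bound.} Put $y_t=x_t-\kappa P_tm_t$, $y_t^+=x_{t+1}-\kappa P_tm_{t+1}$, and $w_t=\nabla f(y_t)$. We have $\kappa(m_{t+1}-m_t)=\glo\beta(G_t+\delta_c-m_t)$ and $m^{(0)}+\beta(G_t-m_t)=G_t$, so Eq.~(\ref{eq:step}) becomes
\[
y_t^+=y_t-\glo P_t(\xi_t+u_t+Q_tv_t),\qquad u_t=g_t+b_t+(\zeta_t+\beta\delta_c).
\]
Smoothness gives $\|w_t-g_t\|\le\varepsilon_z$. Together with Lemma~\ref{lem:step}, this yields
\[
\E\|u_t-w_t\|^2\le3(\varepsilon_z^2+\mathcal B_t),\qquad
\E\|v_t-w_t\|^2\le2(\varepsilon_z^2+\mathcal B_t+\mathcal V_t),
\]
and $\plo\|g_t\|^2\le2\langle w_t,P_tw_t\rangle+2\pup\varepsilon_z^2$. Apply Lemma~\ref{lem:square} and take expectations. The term $\langle w_t,P_t\xi_t\rangle$ has mean zero, because $w_t$ and $P_t$ are bounded and $\mathcal F_t$-measurable. Hence
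\[
\plo\,\E\|g_t\|^2\le\frac4{\glo}\E\bigl[f(y_t)-f(y_t^+)\bigr]
+\pup\bigl[2\chi\sigma^2+4\varrho\mathcal V_t+(8+4\varrho)(\varepsilon_z^2+\mathcal B_t)\bigr].
\]
Since $f$ is $G_f$-Lipschitz, $f(y_t^+)\ge f(y_{t+1})-G_f\kappa c\|P_{t+1}-P_t\|$. Sum over $t<T$, using $y_0=x_0$ and $f(y_T)\ge f_{\inf}$, and divide by $\plo T$. As $\chi\le2L\pup\ghi$, this is Eq.~(\ref{eq:rate}).

\emph{Momentum bound.} The momentum update gives
\[
m_{t+1}-g_{t+1}=\beta(m_t-g_t)+(1-\beta)\xi_t+\bigl[g_t-g_{t+1}+(1-\beta)(b_t+\delta_c)\bigr],
\]
and by Lemma~\ref{lem:step} the bracket has norm at most $(1-\beta)H$. Let $n_t$ follow the same recursion without the bracket: $n_0=-g_0$ and $n_{t+1}=\beta n_t+(1-\beta)\xi_t$. By (b), $\E\|n_{t+1}\|^2\le\beta^2\E\|n_t\|^2+(1-\beta)^2\sigma^2$. Induction now gives
\[
\|m_t-g_t-n_t\|\le H,\qquad \E\|n_t\|^2\le\beta^{2t}G_f^2+\frac{1-\beta}{1+\beta}\sigma^2 .
\]
Averaging $\mathcal M_t\le2H^2+2\E\|n_t\|^2$ over $t<T$ proves Eq.~(\ref{eq:tracking}).
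\end{proof}

\paragraph{Gradients bounded only at the iterates.} Both $y_t^+$ and $y_{t+1}$ lie within $\kappa\pup c$ of $x_{t+1}$. If $\|\nabla f\|\le G_f$ is assumed only at the iterates, $f$ is still $(G_f+\varepsilon_z)$-Lipschitz between these two points. The proof then holds with $G_f+\varepsilon_z$ in $C_P$, which is again at most the original constant.

\begin{corollary}[Rate]
\label{cor:rate}
Hold $K$, $\alpha$, $\beta$, and $\eta_c/\eta$ fixed, and let $\eta=\eta_0/\sqrt T$. Under Assumption~\ref{ass:main}, for large $T$,
\[
\min_{t<T}\E\|g_t\|^2\le O\bigl(T^{-1/2}\bigr)+12\varrho(1-\beta)\kappa_P\sigma^2+O\bigl((1+\varrho)^3\kappa_P(\bar b^2+\bar J^2)\bigr)+C_P\overline{\mathcal D}_T .
\]
\end{corollary}
\begin{proof}
The quantities $\ghi,\chi,\varepsilon_z,a$, and $1/(\glo T)$ are $O(T^{-1/2})$. Up to errors of that order, $U_t\le(1+\varrho)\bar J$ and $H\le\bar b+\bar J$. After inserting Eq.~(\ref{eq:tracking}) into Eq.~(\ref{eq:rate}), the nonvanishing coefficient of $\sigma^2$ is $4\varrho\kappa_P(1-\beta)\bigl[1+\beta+2\beta^2/(1+\beta)\bigr]$, and the bracket is at most $3$.
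\end{proof}

This is Corollary~1 of \citet{prepo} with $12$ in place of $28$. We needed the shifted point only to make the variance floor vanish with $\varrho$. If $\varrho$ is not small, Lemma~\ref{lem:square} can be applied at $x_t$ itself, in the manner of \citet{guo}.

\begin{proposition}[Long predictions need no shifted point]
\label{prop:noshift}
Under Assumption~\ref{ass:main} and $\chi\le1$,
\[
\frac1T\sum_{t<T}\E\|g_t\|^2\le\frac{2[f(x_0)-f_{\inf}]}{\plo\glo T}+(3+\varrho)\kappa_P\bigl(\overline{\mathcal V}_T+\overline{\mathcal B}_T\bigr).
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:square} to Eq.~(\ref{eq:step}) with $y=x_t$, $\xi=0$, $u=m^{(0)}+\zeta_t$, and $v=v_t$. Since $u-g_t=\beta(m_t-g_t)+(1-\beta)(G_t-g_t)+\zeta_t$ and $(1-\beta)^2\le1-\beta^2$, we have $\E\|u-g_t\|^2\le3(\mathcal V_t+\mathcal B_t)$. Add $\varrho$ times the bound on $\E\|v_t-g_t\|^2$ from Lemma~\ref{lem:step}, and sum over $t<T$.
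\end{proof}

The original bound contains $8\varrho\kappa_P\overline{\mathcal V}_T+12(1+\varrho)\kappa_P\overline{\mathcal B}_T$. For $\varrho\ge3/7$, Proposition~\ref{prop:noshift} therefore implies that bound even with its $\varepsilon_z^2$, $A_cc^2$, and $C_P\overline{\mathcal D}_T$ terms deleted. The main RL runs of \citet{prepo} use $K=5$, $\alpha=1/2$, and $\eta_c=\eta$, so $\varrho=4/3$ and they fall in this range.

\end{document}
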